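# On the cost of density estimation in diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are used both to draw samples and to evaluate likelihoods. Sampling in dimension $D$ is now known to take about $\sqrt D$ evaluations of an accurate score. We ask how many evaluations it takes to compute the log-likelihood of a data point to within $\varepsilon$ nats, and give three results. First, for $\varepsilon\ge1$,
$$O\big(D/\varepsilon^2+(D/\varepsilon)^{2/3}\big)$$
evaluations suffice for every Gaussian-smoothed distribution with second moment $O(D)$. The estimator uses no Jacobians, accepts non-conservative models, depends optimally on the score-matching loss, and adapts to the intrinsic dimension. Second, this count is optimal up to a constant among all adaptive algorithms when $1\le\varepsilon\le D^{1/4}$ or $\varepsilon\ge\sqrt{D\log D}$, even for conservative models. In particular, one nat of accuracy costs $\Theta(D)$ evaluations, and this holds already for Gaussian data with the exact score. Third, for $\varepsilon<1$ and a polynomially small loss, $O(D^{3/2}\log^2(D/\varepsilon))$ evaluations suffice.

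## 1 Introduction

A diffusion model does not store a density. It stores a vector field $s_\theta(\mathbf x,t)$ that approximates the score of the data at every noise level. To compress data or to compare models, one has to recover $\log p(\mathbf x)$ from evaluations of this field.

Horvat and Pfister (2024) described the fields from which the probability flow recovers the density exactly. These are the true score plus a gauge term, so they need not be conservative. That description assumes continuous time and exact divergences. In practice each evaluation is a pass through a large network, and the field is accurate only in mean square. We therefore ask how many evaluations a likelihood requires, and whether a conservative model requires fewer.

Section 3 gives a new estimator, section 4 gives lower bounds for all algorithms, and section 5 treats very high accuracy. There are three messages for users of diffusion models.

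1. A likelihood that is correct to one nat costs order $D$ evaluations, as much as a full Jacobian. No trace estimator or solver avoids this in the worst case.
2. An accuracy of $\delta$ nats per dimension costs order $\delta^{-2/3}$ evaluations once $D$ is large.
3. Constraining the model to be conservative changes neither cost.

The usual likelihood estimators come in three kinds. One integrates the probability flow with a randomized trace (Hutchinson, 1990; Song et al., 2021). One averages denoising errors (Kingma et al., 2021; Kong et al., 2023). One discretizes an Itô integral (Skreta et al., 2025), an idea that goes back to Kailath (1969). Chewi et al. (2025) proved that mean-square accurate scores give a density estimator with polynomially many evaluations. The discretization bound of Benton et al. (2024) implies that the Itô sum needs $\widetilde O(D/\varepsilon^2+D/\varepsilon)$ evaluations. This is the best earlier bound we know. Theorem 1 improves it for $\varepsilon\gg1$, and theorem 4 improves it for $\varepsilon\ll D^{-1/4}$ when the loss is small enough.

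We know of no earlier lower bound for likelihoods. For sampling, Xun and Price (2026) proved that $\widetilde\Omega(\sqrt D)$ evaluations are needed. Matching samplers followed (Wang and Zhang, 2026; see also arXiv:2612.31494), and Chen et al. (2026) obtained polylogarithmic dependence on the accuracy. Theorem 3 borrows from Xun and Price the idea of a random code whose size is visible only in a window of noise levels.

Lower bounds for traces are known when the algorithm sees matrix-vector products (Wimmer et al., 2014; Meyer et al., 2021). They do not apply here, because a Gaussian score solves a linear system with a shift chosen by the algorithm. As in Braverman et al. (2020), we track the law of the unseen block of the matrix. The new step is to compute how a shifted solve changes that law.

## 2 Notations and background

Let $U\sim\mu$ be a random vector in $\mathbb R^D$ with finite second moment. For $t\ge1$, let $p(\cdot,t)$ be the density of $\mu*\mathcal N(0,tI)$ and let $s=\nabla\log p(\cdot,t)$. The data density is $p=p(\cdot,1)$, so the unit of length is the smallest noise level of the model. We write $\gamma$ for the standard Gaussian density. The letters $c,C$ and the sign $\lesssim$ refer to absolute constants.

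A *model* is any measurable field $s_\theta$. Its *loss* is
$$\mathcal E=\int_1^\infty \mathbb E_{\mathbf x\sim p(\cdot,t)}|s_\theta(\mathbf x,t)-s(\mathbf x,t)|^2\,dt .$$

**Denoising:** Put $\tau=1/t$ and $Y_\tau=\tau U+W_\tau$, where $W$ is a Brownian motion independent of $U$. Then $X=Y_1$ has density $p$. Given $X$, the path $Y$ is a Brownian bridge from $0$ to $X$, so it can be simulated without knowing $\mu$.

The denoiser is $m(y,\tau)=\mathbb E[U\mid Y_\tau=y]=ty+t\,s(ty,t)$. Define $m_\theta$ from $s_\theta$ by the same formula, and write $m_\tau=m(Y_\tau,\tau)$. Then
$$\mathcal E=\int_0^1\mathbb E|m_\theta(Y_\tau,\tau)-m_\tau|^2\,d\tau .$$
In the filtration $\mathcal F$ of $Y$, the process $m_\tau$ is a martingale and $B_\tau=Y_\tau-\int_0^\tau m_r\,dr$ is a Brownian motion.

**Density estimation:** We use three classical identities (Kailath, 1969; Duncan, 1970; Verdú, 2010):
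$$\log\frac{p(X)}{\gamma(X)}=\int_0^1m_\tau\cdot dY_\tau-\frac12\int_0^1|m_\tau|^2d\tau,\tag{1}$$
$$\mathcal I:=I(U;X)=\frac12\int_0^1\mathbb E|U-m_\tau|^2d\tau,\tag{2}$$
$$\mathrm{KL}\big(\mathrm{Law}(Y_\tau)\,\|\,\mathrm{Law}(Y'_\tau)\big)=\frac12\int_0^\tau\mathbb E|m(Y_r,r)-m'(Y_r,r)|^2dr.\tag{3}$$
In (3), $Y'$ and $m'$ come from a second law $\mu'$ with finite second moment.

**Cost:** An algorithm receives $X\sim p$, evaluates $s_\theta$ at points and noise levels of its choice, and outputs a number $\hat\ell$. It may be adaptive and randomized, and its computation is unrestricted. It is *$\varepsilon$-accurate* if $|\hat\ell-\log p(X)|\le\varepsilon$ with probability at least $3/4$.

We write $Q(D,\varepsilon,\mathcal E_0)$ for the least number of evaluations with which one algorithm is $\varepsilon$-accurate whenever $\mathbb E|U|^2\le2D$ and $\mathcal E\le\mathcal E_0$.

## 3 Density estimation needs neither Jacobians nor conservativity

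Discretizing (1) with $N$ steps leaves a fluctuation of size $\sqrt{D/N}$ and a bias of size $D/N$. We estimate the bias with a second round of evaluations, placed where the denoiser moved most in the first round.

Fix $R\ge1$, put $\lambda=\log(1+R^2)$, and take an integer $N\ge\lambda$. Draw $\varphi$ uniformly from $(0,1)$ and set
$$\tau_0=0,\qquad \tau_k=R^{-2}\big(e^{\lambda(k-\varphi)/N}-1\big)\quad(1\le k\le N),\qquad\tau_{N+1}=1 .$$
Let $h_k=\tau_{k+1}-\tau_k$. The bridge $Y$ from $0$ to $X$ is sampled only at the times where it is needed.

1. Set $\hat m_0=0$ and $\hat m_k=m_\theta(Y_{\tau_k},\tau_k)$ for $1\le k\le N$.
2. For $0\le k<N$, put $v_k=h_k|\hat m_{k+1}-\hat m_k|^2$ and $n_k=1+\lfloor Nv_k/V\rfloor$. Here $V=\sum_kv_k$ and $0/0=0$. Put $n_N=N$.
3. For each $k$, draw $n_k$ independent uniform times $\tau_{k,i}\in[\tau_k,\tau_{k+1}]$. Output

$$\hat\ell=\log\gamma(X)+\sum_{k=0}^N\Big[\hat m_k\cdot(Y_{\tau_{k+1}}-Y_{\tau_k})-\frac{h_k}2|\hat m_k|^2+\frac{h_k}{2n_k}\sum_{i=1}^{n_k}\big|m_\theta(Y_{\tau_{k,i}},\tau_{k,i})-\hat m_k\big|^2\Big].$$

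This takes at most $4N$ evaluations, in two parallel rounds.

**Theorem 1.** *Let $K=(\mathcal I+\mathbb E|U|^2/R^2)\log(1+R^2)$. For every $\mu$ and every model,*
$$\mathbb E|\hat\ell-\log p(X)|\ \lesssim\ \sqrt{\frac{(1+\mathcal E)K}{N}}+\frac{K}{N^{3/2}}+\sqrt{\mathcal E}+\mathcal E .$$

If $\mathbb E|U|^2\le2D$, the choice $R=1$ gives $K\le3D$ by (2).

Suppose instead that $\mu$ lies in the centered ball of radius $R\ge2$ and is covered by $R^d$ unit balls, where $d\ge1$. Conditioning on the ball that contains $U$ gives $\mathcal I\le d\log R+1/2$. Hence $K\lesssim d\log^2R$, and the intrinsic dimension $d$ replaces $D$.

The difficulty in the proof is that the denoiser could make a large excursion between two grid times and then return. Step 2 would not notice it. Lemma 1 in the appendix shows that such excursions are too short to matter. The exponent $3/2$ is the one found by Novak (1992) for adaptive randomized integration of monotone functions, and lemma 1 takes the place of monotonicity.

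**Remark 1.** No number of evaluations removes the term $\sqrt{\mathcal E}+\mathcal E$, for $\mathcal E\lesssim D$.

- For bounded $\mathcal E$, let $\mu$ be a point mass at $\pm\sqrt{\mathcal E}e_1$ and let $m_\theta=0$. The sign remains uncertain given $X$, and it changes $\log p(X)$ by $2\sqrt{\mathcal E}X_1$.
- For large $\mathcal E$, let $\mu$ be either uniform on $\{\pm1\}^k$ or a point mass at a random vertex. Use the denoiser of the uniform law in both cases. The algorithm sees the same distribution in both, the loss is $O(k)$ by (3), and the log-likelihoods differ by order $k$.

## 4 Conservativity does not make density estimation cheaper

Both terms in the cost are needed. The first appears already for Gaussian data.

**Theorem 2.** *Let $D$ be large and $\varepsilon>0$. Suppose an algorithm is $\varepsilon$-accurate for every $p=\mathcal N(0,\Sigma)$ with $I\prec\Sigma\prec3I$, given the exact score. Then it needs at least*
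$$\min\{D/2,\ cD/\varepsilon^2\}-1$$
*evaluations.*

For these data a Jacobian-vector product is itself a score evaluation. The bound therefore also covers automatic differentiation, with each product counted once.

The second term comes from data whose parts become recognizable at many different noise levels.

**Theorem 3.** *Let $D$ be large and $1\le\varepsilon\le cD$. Suppose an algorithm is $\varepsilon$-accurate for every $\mu$ with $\mathbb E|U|^2\le2D$ and every conservative model with $\mathcal E\le D^{-100}$. Then it needs at least*
$$c\min\big\{(D/\varepsilon)^{2/3},\ (D/\log D)^{1/3}\big\}$$
*evaluations.*

**Corollary 1.** *Let $D$ be large and $D^{-100}\le\mathcal E_0\le c$. If $1\le\varepsilon\le D^{1/4}$ or $\sqrt{D\log D}\le\varepsilon\le cD$, then*
$$Q(D,\varepsilon,\mathcal E_0)=\Theta\Big(\frac D{\varepsilon^2}+\Big(\frac D\varepsilon\Big)^{2/3}\Big).$$
*For the values of $\varepsilon$ in between, the upper bound still holds and is tight up to a factor $O(D^{1/9}\log^{1/3}D)$. Both statements remain true if only conservative models are allowed.*

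**Remark 2.** An energy-based model also returns a potential of $s_\theta(\cdot,t)$, which score matching determines only up to a function of $t$. Both lower bounds hold, with the same proofs, if each evaluation also returns the potential that vanishes at the origin.

## 5 High accuracy from about $\sqrt D$ Jacobians

Below one nat, the cost in theorem 1 grows like $\varepsilon^{-2}$. A different method makes it polylogarithmic in $1/\varepsilon$.

**Theorem 4.** *Let $D\ge2$, $0<\varepsilon\le1$, $\mathbb E|U|^2\le2D$ and $\mathcal E\le(\varepsilon/D)^C$. There is an $\varepsilon$-accurate algorithm with $O\big(D^{3/2}\log^2(D/\varepsilon)\big)$ evaluations.*

The model need not be smooth or conservative. The proof uses the conservativity of the *true* score, which lets us integrate the log-density along any path. We choose an explicit path and so never solve the probability flow. A convexity argument, in the spirit of the adaptive annealing schedules of Štefankovič et al. (2009), cuts this path into about $\sqrt D$ pieces on which Gaussian quadrature converges exponentially.

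## 6 Discussion

Horvat and Pfister (2024) showed that conservativity is not needed for a likelihood to be exact. Corollary 1 shows that, in the ranges it covers, conservativity does not lower the cost either. At one nat that cost is linear in the dimension, compared with the square root known for sampling.

Three questions remain open.

- Our bounds do not match for $D^{1/4}\ll\varepsilon\ll\sqrt{D\log D}$.
- For polynomially small $\varepsilon$ and small enough loss, we only place the cost between $D/2-1$ and $\widetilde O(D^{3/2})$.
- Theorem 1 pays for the whole loss, including the gauge term. Khelifa et al. (2026) bound the error of the stochastic sampler by the conservative part alone. We do not know whether likelihoods admit such a bound at the cost found here.

Finally, our guarantees concern points drawn from $p$. A mean-square loss says little about the model far from the data.

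## A Proof of theorem 1

We use the entropy form of Girsanov's theorem (Föllmer, 1985; Léonard, 2012). Let $B$ be a Brownian motion for some filtration under $\mathbb P$, and let $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. Then there is an adapted process $\alpha$ such that $B-\int\alpha$ is a Brownian motion under $\mathbb Q$, and $\mathbb E_{\mathbb Q}\int|\alpha|^2\le2\,\mathrm{KL}(\mathbb Q\|\mathbb P)$.

**Lemma 1.** *Let $0\le a<b\le1$, let $z$ be $\mathcal F_a$-measurable, and put $\Delta_\tau=m_\tau-z$. Then*
$$\mathbb E\int_a^b|\Delta_\tau|^4\,\mathbf 1\{|\Delta_\tau|>4|\Delta_b|\}\,d\tau\le700\,\mathbb E|\Delta_b|^2 .$$

*Proof.* Fix $r>0$ and let $A=\{|\Delta_b|\le r\}$. We first show that
$$\mathbb E\Big[\mathbf 1_A\int_a^b(|\Delta_\tau|-r)_+^2\,d\tau\Big]\le8\,\mathbb P(A^c).\tag{4}$$
We may assume $\mathbb P(A)>0$. Let $\mathbb Q=\mathbb P(\cdot\mid A)$, whose relative entropy is $\kappa=\log(1/\mathbb P(A))$.

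Apply Girsanov's theorem twice. For $B$ in the filtration $\mathcal F$ it gives a drift $\alpha$. For $W$ in the filtration generated by $U$ and $W$ it gives a drift $\beta$. Under $\mathbb Q$, the process $Y$ thus has drift $m+\alpha$ in the smaller filtration and drift $U+\beta$ in the larger one. Projecting the latter and using uniqueness of the semimartingale decomposition,
$$m_\tau+\alpha_\tau=\mathbb E_{\mathbb Q}[U+\beta_\tau\mid\mathcal F_\tau]\quad\text{for almost every }\tau .$$
It follows that
$$\mathbb E_{\mathbb Q}\int_a^b\big|m_\tau-\mathbb E_{\mathbb Q}[U\mid\mathcal F_\tau]\big|^2d\tau\le2\,\mathbb E_{\mathbb Q}\int\big(|\alpha|^2+|\beta|^2\big)\le8\kappa .$$

Since $A\in\mathcal F_b$, we have $\mathbb E_{\mathbb Q}[U\mid\mathcal F_\tau]=\mathbb E_{\mathbb Q}[m_b\mid\mathcal F_\tau]$. For $\tau\in[a,b]$ this point lies within $r$ of $z$. The integrand on the left is therefore at least $(|\Delta_\tau|-r)_+^2$. Multiplying by $\mathbb P(A)$ and using $q\log(1/q)\le1-q$ gives (4).

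Now suppose $2r<|\Delta_\tau|\le4r$ and $|\Delta_\tau|>4|\Delta_b|$. Then $A$ holds, and $|\Delta_\tau|^4\le64r^2(|\Delta_\tau|-r)^2$. Summing (4) over $r=2^j$, $j\in\mathbb Z$, bounds the left side of the lemma by
$$512\sum_j4^j\,\mathbb P(|\Delta_b|>2^j)\le512\cdot\tfrac43\,\mathbb E|\Delta_b|^2 .\qquad\square$$

**The grid.** Put $\bar m_0=0$ and $\bar m_k=m_{\tau_k}$ for $1\le k\le N+1$. Let
$$a_k=|\bar m_{k+1}-\bar m_k|,\qquad e_k=\hat m_k-\bar m_k,\qquad G=\mathbb E\sum_{k=0}^Nh_ka_k^2 .$$
Since $\lambda/N\le1$, both $h_k$ and $h_{k-1}$ are at most $2(\lambda/N)(\tau_k+R^{-2})$.

Fix $\varphi$. Orthogonality of martingale increments gives $\sum_k\mathbb Ea_k^2\le\mathbb E|U|^2$. It also gives
$$\sum_k\tau_k\,\mathbb Ea_k^2=\sum_jh_j\sum_{k>j}\mathbb Ea_k^2\le\int_0^1\mathbb E|U-m_\tau|^2d\tau=2\mathcal I .$$
Therefore
$$G\le4K/N.\tag{5}$$
Next, $|d\tau_k/d\varphi|=(\lambda/N)(\tau_k+R^{-2})$, and the ranges of $\tau_1,\dots,\tau_N$ partition $(0,1)$ up to endpoints. Averaging over $\varphi$, and recalling that $e_0=0$, we obtain
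$$\mathbb E\sum_{k=0}^Nh_k|e_k|^2\le2\mathcal E,\qquad\mathbb E\sum_{k=0}^{N-1}h_k|e_{k+1}|^2\le2\mathcal E.\tag{6}$$

**Reduction to a quadrature error.** For a function $f$ on $[0,1]$, write $S[f]=\sum_k(h_k/n_k)\sum_if(\tau_{k,i})$. Given $\varphi$ and the whole path $Y$, the numbers $n_k$ are fixed and $S[f]$ has mean $\int f$. On $[\tau_k,\tau_{k+1})$ define
$$f=|m_\tau-\bar m_k|^2,\qquad g=|m_\tau-\hat m_k|^2,\qquad\hat f=|m_\theta(Y_\tau,\tau)-\hat m_k|^2 .$$
Inserting $dY=m\,d\tau+dB$ in (1) gives
$$\log p(X)-\hat\ell=\sum_k\int_{\tau_k}^{\tau_{k+1}}(m_\tau-\hat m_k)\cdot dB_\tau+\frac12\Big(\int g-S[\hat f]\Big).\tag{7}$$

The martingale property gives $\mathbb E\int f\le G$. Given $\varphi$, the stochastic integrand in (7) is adapted. By Itô's isometry and (6), the first term of (7) has mean absolute value $\lesssim\sqrt{G+\mathcal E}$. Also, by (6) and Cauchy–Schwarz,
$$\mathbb E\int|g-f|+\mathbb E\,S\big[|\hat f-f|\big]\lesssim\mathcal E+\sqrt{\mathcal EG}.$$
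It remains to bound $\mathbb E|S[f]-\int f|$.

**The quadrature error.** We split $f=f_1+f_2+f_3$.

Let $f_1$ be the part of $f$ where $|m_\tau-\bar m_k|>4a_k$. Since $n_k\ge1$, the conditional variance of $S[f_1]$ is at most $\sum_kh_k\int_{\tau_k}^{\tau_{k+1}}f_1^2$. By lemma 1 its expectation is at most $700G$. So $f_1$ contributes $\lesssim\sqrt G$.

The remainder satisfies $f-f_1\le16a_k^2$. Let $f_2$ be its restriction to those intervals $k<N$ on which $|\hat m_{k+1}-\hat m_k|<a_k/2$. On these intervals $a_k\le2(|e_k|+|e_{k+1}|)$. By (6), $f_2$ contributes at most $2\,\mathbb E\int f_2\lesssim\mathcal E$.

On the other intervals with $k<N$ we have $h_kf_3\le64v_k$ and $n_k\ge Nv_k/V$. On the last interval we have $h_Nf_3\le16h_Na_N^2$ and $n_N=N$. The conditional variance of $S[f_3]$ is therefore at most
$$\frac{(64V)^2+(16h_Na_N^2)^2}{N}.$$
By (6), $\mathbb EV\lesssim G+\mathcal E$. Taking the square root and then the expectation shows that $f_3$ contributes $\lesssim(G+\mathcal E)/\sqrt N$.

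Altogether,
$$\mathbb E|\hat\ell-\log p(X)|\lesssim\sqrt G+\sqrt{\mathcal EG}+G/\sqrt N+\sqrt{\mathcal E}+\mathcal E,$$
and (5) finishes the proof. $\square$

## B Proof of theorem 2

Draw $\Sigma$ from the following density on symmetric matrices, where $\bar\sigma=\operatorname{Tr}\Sigma/D$:
$$\rho(\Sigma)\propto\exp\Big(-50D\big[\|\Sigma-\bar\sigma I\|_F^2+(\bar\sigma-2)^2\big]\Big)\,\mathbf 1\{I\prec\Sigma\prec3I\}.$$
Before truncation, $\bar\sigma-2$ has variance $1/(100D)$. The traceless part is a Gaussian Wigner matrix with its trace removed, and its norm concentrates at $\sqrt2/10$. Hence $\|\Sigma-2I\|\le1/2$ with probability $1-o(1)$.

We bound the success probability averaged over $\Sigma$, so we may fix the algorithm's random seed. An evaluation at $(y,t)$ reveals $w=\Sigma_t^{-1}y$, where $\Sigma_t=\Sigma+(t-1)I$. We grant the evaluation at $(X,1)$ for free. Let $N$ be the number of evaluations including this one, and assume $N\le D/2$.

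**Lemma 2.** *The input $X$ and the answers determine a subspace $E$ with $\dim E\le N$ that contains every answer, and they determine the restriction of $\Sigma$ to $E$. On the affine space of symmetric matrices with this restriction, the conditional density of $\Sigma$ is proportional to*
$$\rho(\Sigma)\,p_\Sigma(X)\prod_{i\in J}\det\Sigma_{t_i}.\tag{8}$$
*Here $p_\Sigma$ is the density of $\mathcal N(0,\Sigma)$, and $J$ is a known subset of the evaluations.*

*Proof.* Before any evaluation, this is Bayes' rule with $E=\{0\}$. Suppose it holds so far, and let $(y,t)$ be the next evaluation. In the decomposition $E\oplus E^\perp$, write
$$\Sigma_t=\begin{pmatrix}A&L^\top\\L&M\end{pmatrix}.$$
The blocks $A$ and $L$ are known. Eliminating the first component of $w$ gives
$$Sw_2=b,\qquad S=M-LA^{-1}L^\top,\qquad b=y_2-LA^{-1}y_1 .$$
The vector $b$ is known, and $w_2$ determines $w$. If $b=0$, then $w\in E$ was already known and nothing changes.

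Otherwise we condition on the map $S\mapsto w_2=S^{-1}b$. Its derivative is $H\mapsto-S^{-1}Hw_2$. The map $H\mapsto Hw_2$ from symmetric matrices to vectors is onto, and its Jacobian $j(w_2)>0$ depends only on $w_2$. So the Jacobian of $S\mapsto w_2$ is $j(w_2)/\det S$.

By the coarea formula, the conditional density on the fiber $\{S:Sw_2=b\}$ is proportional to the previous density times $\det S=\det\Sigma_t/\det A$. This fiber consists of the matrices with a prescribed restriction to $E+\mathbb Rw_2$, which is the new subspace. $\square$

Let $\Pi$ be the projection onto the final $E^\perp$. Its rank $n$ satisfies $n\ge D-N\ge D/2$. Condition further on the line $\{\Sigma_0+a\Pi:a\in\mathbb R\}$ that contains $\Sigma$. The density $q$ of $a$ is proportional to (8) and is supported on an interval.

We bound $(\log q)''$ from below on this interval.

- The factor $\rho$ contributes $-100D\,[\,n(D-n)/D+(n/D)^2\,]\ge-200DN$.
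- Each determinant contributes $-\operatorname{Tr}\big[(\Sigma_{t_i}^{-1}\Pi)^2\big]\ge-D$.
- The number $X\cdot\Sigma^{-1}X$ is constant on the line, because $\Sigma^{-1}X$ is one of the answers. So $\log p_\Sigma(X)$ equals a constant minus $\frac12\log\det\Sigma$, and is convex in $a$.

Thus $(\log q)''\ge-\Lambda$ with $\Lambda=201DN$. By the inequality of arithmetic and geometric means,
$$q(a+h)+q(a-h)\ge2q(a)\,e^{-\Lambda h^2/2}$$
whenever $a\pm h$ lie in the interval. If $\|\Sigma-2I\|\le1/2$, this applies to all $0\le h\le\Lambda^{-1/2}$. Integrating over these $h$ gives $q(a)\le\sqrt\Lambda$.

Along the line the output $\hat\ell$ is fixed, whereas
$$\frac{d}{da}\log p_\Sigma(X)=-\frac12\operatorname{Tr}(\Sigma^{-1}\Pi)\le-\frac D{12}.$$
So the algorithm succeeds only on an interval of values of $a$ of length at most $24\varepsilon/D$. Its success probability is at most
$$o(1)+\frac{24\varepsilon}D\sqrt\Lambda\le o(1)+350\,\varepsilon\sqrt{N/D}.$$
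For this to reach $3/4$ we need $N\ge cD/\varepsilon^2$. $\square$

## C Proof of theorem 3

Let $n=\lfloor c_1\min\{(D/\varepsilon)^{2/3},(D/\log D)^{1/3}\}\rfloor$, where $c_1$ is a small constant. Taking $D$ large and $\varepsilon/D$ small makes $n$ larger than any prescribed constant. We show that $n/2$ evaluations do not suffice.

**The data.** Use $n$ independent blocks of $b=\lfloor D/n\rfloor$ coordinates each. In the remaining coordinates, $U$ and $m_\theta$ are zero. Put
$$\mathcal C(\tau)=\frac b2\log(1+\tau),\qquad\Delta=\frac{\mathcal C(1)}{4n}\asymp\frac D{n^2},\qquad P=\lceil e^\Delta\rceil .$$
For block $j\in\{0,\dots,n-1\}$, draw $P$ subcodes. Each consists of $M_j=\lceil e^{(4j+1)\Delta}\rceil$ independent $\mathcal N(0,I_b)$ points. Their union is the *full code*.

Draw a fair bit $\omega_j$ and a uniform index $\kappa_j\in\{1,\dots,P\}$. Block $j$ of $\mu$ is uniform on the full code if $\omega_j=0$, and on subcode $\kappa_j$ if $\omega_j=1$. Over the random codes, $\int|u|^2d\mu$ has mean at most $D$ and variance at most $2D$. So it is at most $2D$ with probability $1-o(1)$.

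**The model.** Define disjoint windows $[\tau_j^-,\tau_j^+]$ by $\mathcal C(\tau_j^-)=4j\Delta$ and $\mathcal C(\tau_j^+)=(4j+3)\Delta$. In block $j$, the model returns

- the denoiser of $\mathcal N(0,I_b)$ for $\tau<\tau_j^-$;
- the true denoiser for $\tau\in[\tau_j^-,\tau_j^+]$;
- the denoiser of the full code for $\tau>\tau_j^+$.

At each noise level this is the denoiser of a product measure, so the model is conservative. Given the codes, each answer depends on at most one pair $(\omega_j,\kappa_j)$.

**The loss is small.** This is a standard random-coding calculation (cf. Han and Verdú, 1993). Let $\iota(u,y)$ be the logarithm of the ratio of the densities of $\mathcal N(\tau u,\tau I_b)$ and $\mathcal N(0,\tau(1+\tau)I_b)$ at $y$.

For independent standard Gaussians $u,z$ and $y=\tau u+\sqrt\tau z$, we have
$$\iota(u,y)=\mathcal C(\tau)+\zeta,\qquad\zeta=\tfrac12\Big(\frac{|y|^2}{\tau(1+\tau)}-|z|^2\Big).$$
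Both squared norms are $\chi^2_b$ variables. Hence $\mathbb E\zeta^2\le2b$ and $\mathbb P(|\zeta|>\Delta/2)\le4e^{-c\Delta^2/b}$. Splitting on this event gives
$$\mathbb E\log\big(1+4e^{|\zeta|-\Delta}\big)\le C\sqrt b\,e^{-cD/n^3}\le\eta:=D^{-103}\tag{9}$$
when $c_1$ is small enough.

Suppose $y$ is generated from the first point $u_1$ of a random code with $M$ points. Every other point satisfies $\mathbb E[e^{\iota(u_i,y)}\mid u_1,y]=1$. Jensen's inequality now gives two bounds. The expected divergence of the output law from the Gaussian output law is
$$\mathbb E\log\frac1M\sum_ie^{\iota(u_i,y)}\le\mathbb E\log\big(1+e^{\iota(u_1,y)}/M\big).\tag{10}$$
The conditional entropy of the transmitted point, given $y$ and the code, is
$$\mathbb E\log\sum_ie^{\iota(u_i,y)-\iota(u_1,y)}\le\mathbb E\log\big(1+Me^{-\iota(u_1,y)}\big).\tag{11}$$

Apply (10) at $\tau_j^-$, for $j\ge1$, with $M\ge M_j$. By (9) the result is at most $\eta$. By (3), the expected loss of block $j$ before its window is then at most $2\eta$.

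Apply (11) at $\tau_j^+$ to the full code, which has $PM_j\le4e^{(4j+2)\Delta}$ points. Again the result is at most $\eta$. After the window there is a loss only if $\omega_j=1$. In that case (3), averaged over $\kappa_j$, shows that the loss equals
$$2\big[I(\kappa_j;Y_1)-I(\kappa_j;Y_{\tau_j^+})\big]\le2H(\kappa_j\mid Y_{\tau_j^+})\le2\eta .$$
Here the information quantities are conditional on the codes and on $\omega_j=1$.

The total expected loss is at most $4n\eta$. So $\mathcal E\le D^{-100}$ with probability $1-o(1)$.

**The likelihood counts the bits.** Let $p^{\rm full}$ be the data density when every block uses its full code. Let $\pi_j(\cdot\mid X)$ be the posterior of the subcode index in block $j$ under that law. Bayes' rule gives
$$\log p(X)=\log p^{\rm full}(X)+\sum_j\omega_j\log P+\sum_j\omega_j\log\pi_j(\kappa_j\mid X).$$
By the entropy bound above, the last sum has mean absolute value at most $n\eta$. It lies in $[-1,0]$ with probability $1-o(1)$.

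Condition on the codes, on $X$ and on the algorithm's seed. The pairs $(\omega_j,\kappa_j)$ remain independent. Each $\omega_j$ remains fair, since block $j$ of $X$ has the same law for both values once $\kappa_j$ is averaged out.

Each evaluation exposes at most one pair. After $n/2$ evaluations, at least $n/2$ bits are therefore still independent and fair. Their sum takes any given value with probability at most $\sqrt{2/n}$. The success probability is thus at most
$$o(1)+\Big(1+\frac{2(\varepsilon+1)}\Delta\Big)\sqrt{\frac2n}\le o(1)+\sqrt{\frac2n}+Cc_1^{3/2}<\frac12 .$$
The random instance is admissible with probability $1-o(1)$. Hence the algorithm is not $\varepsilon$-accurate on some admissible instance. $\square$

## D Proof of corollary 1

Apply theorem 1 with $R=1$ and $N=\lceil C(D/\varepsilon^2+(D/\varepsilon)^{2/3})\rceil$. For $\varepsilon\ge1$ and small $\mathcal E_0$, the expected error is at most $\varepsilon/4$. Markov's inequality gives the upper bound.

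The term $D/\varepsilon^2$ dominates exactly when $\varepsilon\le D^{1/4}$, and theorem 2 matches it. For $\varepsilon\ge\sqrt{D\log D}$, the minimum in theorem 3 equals $(D/\varepsilon)^{2/3}$.

In between, use theorem 2 for $\varepsilon\le D^{1/3}$ and theorem 3 for $\varepsilon\ge D^{1/3}$. In both cases the ratio of the upper bound to the lower bound is $O(D^{1/9}\log^{1/3}D)$. Both lower bounds use only conservative models. $\square$

## E Proof of theorem 4

**The path.** Draw $\xi\sim\mathcal N(0,I)$. For $a\in\mathbb R$, put $\alpha=1/\cosh a$ and $\beta=\tanh a$, and define
$$y=\alpha X+\beta\xi,\qquad w=y-\alpha u,\qquad H=\tfrac12\,w\cdot w,\qquad F(a)=\log\int e^{-H}d\mu(u).$$
Then $F(0)=\log p(X)+\frac D2\log2\pi$.

For each $a$, the point $\alpha y$ has the law of $Y_{\alpha^2}$. The measure $\pi\propto e^{-H}\mu$ is the posterior of $U$ at that point. Since $\partial_aw=\xi-\beta w$, we have
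$$F'=-\xi\cdot\bar w+\beta\big(|\bar w|^2+\alpha^2\operatorname{Tr}\nabla m(\alpha y,\alpha^2)\big),\qquad\bar w=y-\alpha\,m(\alpha y,\alpha^2).\tag{12}$$

We work on the event $|X|^2+|\xi|^2\le100D$, which has probability at least $0.96$. Jensen's inequality gives $-F\le CD$ there, for all $a$. Thus
$$\mathbb E_\pi e^{H}=e^{-F}\le e^{CD}.\tag{13}$$
Both $|H'|$ and $|H''|$ are at most $C(|w|^2+|\xi|^2)$, and $F''=\operatorname{Var}_\pi H'-\mathbb E_\pi H''$. Hence
$$|F'|\le CD,\qquad F''\ge-CD.\tag{14}$$

**The far end.** Write $F(a)+\beta^2|\xi|^2/2=\log Z$, where
$$Z=\int\exp\big(-\alpha\beta\,\xi\cdot(X-u)-\alpha^2|X-u|^2/2\big)\,d\mu(u).$$
The expectations in this paragraph are unconditional. Integrating over $\xi$ gives $\mathbb EZ\le1$, and Jensen's inequality gives $\mathbb E(\log Z)_-\le C\alpha D$. Therefore
$$\mathbb E(\log Z)_+\le\mathbb E(Z-1)_+\le\mathbb E(1-Z)_+\le C\alpha D .$$
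Put $T=C\log(D/\varepsilon)$. For any $a\ge T$, the value $F(a)$ is then within $\varepsilon/4$ of $-\beta^2|\xi|^2/2$ with probability at least $0.99$.

Draw $a_0$ uniformly from $[0,c\varepsilon/D]$. By (14), $|F(a_0)-F(0)|\le\varepsilon/4$. It remains to integrate $F'$ over $[a_0,a_0+T]$ to within $\varepsilon/2$.

For an interval $J=[l,l+\delta]$, define $\operatorname{gap}(J)=\delta\,[F'(l+2\delta)-F'(l-\delta)]$.

**Lemma 3.** *There is a constant $\kappa>0$ with the following property. Suppose $\delta\le c/\sqrt D$ and $\operatorname{gap}(J)\le2$. Then for each $a\in J$, the function $F(a+\zeta)-F(a)-\zeta F'(a)$ extends analytically to the complex disc $|\zeta|\le\kappa\delta$, and is bounded there by $1$.*

*Proof.* The vector $w(a+\zeta)$ is a linear combination of $w(a)$ and $\xi$. Its coefficients are analytic and bounded on $|\zeta|\le1$, uniformly in $a$. Thus
$$H(a+\zeta)=H(a)+\zeta H'(a)+r(\zeta),$$
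where $|r(\zeta)|\le|\zeta/\delta|^2\,\Gamma$ and $\Gamma=C\delta^2(|w|^2+|\xi|^2)$. By (13) and Jensen's inequality, $\mathbb E_\pi e^\Gamma\le e$ when $c$ is small.

With $L=H'-\mathbb E_\pi H'$, we have
$$\exp\big(F(a+\zeta)-F(a)-\zeta F'(a)\big)=\mathbb E_\pi e^{-\zeta L-r(\zeta)} .$$
By (14) and the assumption on the gap, the left side is at most $e^3$ for $\zeta=\pm\delta$. Cauchy–Schwarz gives $\mathbb E_\pi e^{\pm\delta L/2}\le e^2$. So $S=\delta|L|+\Gamma$ satisfies $\mathbb E_\pi e^{S/4}\le C$.

For $|\zeta|\le\kappa\delta$ with $\kappa<1/4$, the right side is therefore analytic. It differs from $1$ by at most
$$\mathbb E_\pi(e^{\kappa S}-1)\le4\kappa\,\mathbb E_\pi e^{S/4}\le\tfrac12,$$
provided $\kappa$ is small. Taking the logarithm proves the lemma. $\square$

**The partition.** Cut $[a_0,a_0+T]$ into equal intervals of length about $c/\sqrt D$. Repeatedly bisect each interval whose computed gap exceeds $3/2$. We check below that gaps are computed to within $1/2$. Every final interval then satisfies lemma 3, and every bisected interval has gap above $1$.

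By (14), the total variation of $F'$ on $[-1,T+2]$ is $O(DT)$. So only $O(\delta DT)$ intervals of length $\delta$ are bisected, and none is bisected once $\delta\le c/D$. Summing over dyadic $\delta\le c/\sqrt D$ gives $O(\sqrt D\,T)$ intervals in all.

Cut each final interval into $\lceil8/\kappa\rceil$ equal parts and apply $q$-point Gauss–Legendre quadrature to $F'$ on each. By lemma 3 and Cauchy's estimate, $F'$ is within $C2^{-q}/\delta$ of a polynomial of degree $q$ on each part. The error is thus $O(2^{-q})$ per interval, and $q=O(T)$ makes the total at most $\varepsilon/4$. We need $O(\sqrt D\,T^2)$ values of $F'$.

**Evaluating $F'$.** Compute (12) from $D+1$ evaluations of $m_\theta$, at $\alpha y$ and at the points $\alpha(y+\varrho e_i)$, using forward differences for the trace. For $\varrho\le1$, the bound (13) also holds along the segments from $y$ to $y+\varrho e_i$. Third posterior moments of $w$ are therefore $O(D^{3/2})$ there, and the truncation error is $O(\varrho D^{5/2})$. If all answers are within $\varrho^2$ of the true denoiser, the total error in $F'$ is of the same order.

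Every value of $a$ that the algorithm could use lies in $a_0+\mathcal S$, where $\mathcal S$ is a deterministic set of size $O(DT^2)$. So we can take a union bound despite the adaptivity.

- Each such $a$ has density $O(D/\varepsilon)$ and is independent of $(X,\xi)$.
- With probability $0.99$, every such $|a|$ exceeds a fixed power of $\varepsilon/D$. On this event, and for $a\le T+2$, the derivative $|d\alpha^2/da|=2\alpha^2|\beta|$ is also at least a fixed power of $\varepsilon/D$.
- Given $a$, the law of $\alpha(y+\varrho e_i)$ is within $\varrho$ of the law of $Y_{\alpha^2}$ in total variation.

By Markov's inequality, the probability that some possible answer has error above $\varrho^2$ is at most
$$0.01+(D/\varepsilon)^{C'}\big(\varrho+\mathcal E/\varrho^4\big),$$
where $C'$ does not depend on $\varrho$ or $\mathcal E$.

Take $\varrho$ to be a large power of $\varepsilon/D$, and take the exponent in the hypothesis on $\mathcal E$ larger still. This probability is then below $0.1$, and every value of $F'$ is accurate to $\varepsilon/(4T)$. That suffices for the gaps. Since the quadrature weights are positive, it adds at most $\varepsilon/4$ to the integral.

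The algorithm stops if it exceeds its budget of $O(D^{3/2}T^2)$ evaluations. It succeeds with probability at least $0.96-0.01-0.1>3/4$. $\square$
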